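# The Price of Memory in Sum Power Iterative Water-Filling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jindal, Rhee, Vishwanath, Jafar, and Goldsmith gave two convergent water-filling algorithms for the sum capacity of the $K$-user Gaussian broadcast channel with $M$ transmit antennas. Algorithm 1 stores $K-1$ past iterates and was observed to be the faster, while Algorithm 2 stores one. We determine the worst-case complexity of both from the standard uniform initialization. For $K\ge3$, $M\ge2$, at most $M$ antennas per receiver, and $\varepsilon$ below a constant times $M/K$, an error of $\varepsilon$ nats costs $\Theta(K^2M/\varepsilon)$ iterations of Algorithm 1 and $\Theta(KM/\varepsilon)$ iterations of Algorithm 2. The upper bounds do not depend on the channel gains or the power. On individual channels the gap is wider. We give a channel with two transmit antennas and single-antenna users on which halving the initial error takes $\Theta(K^3)$ iterations of Algorithm 1, $\Theta(K)$ of Algorithm 2, and $O(1)$ of the unmodified iteration. With $K+1$ transmit antennas and a suitable error target, a slowdown of order $K^2$ occurs for every ordering of the users.**

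***Index Terms*—Broadcast channel, coordinate ascent, iteration complexity, iterative water-filling, lower bounds, multiple-input multiple-output (MIMO) systems.**

## I. Introduction

Uplink–downlink duality [6] turns the sum capacity of the multiple-antenna broadcast channel into a concave maximization under one power constraint. Building on the iterative water-filling of Yu *et al.* [8], Jindal *et al.* [3] proposed to solve it by water-filling all users at once. This *original algorithm* may oscillate, and two remedies were given. Algorithm 1 computes the interference from iterates of different ages. Algorithm 2 moves only a fraction $1/K$ of the way to the water-filling solution. Both were proved to converge, without a rate. Algorithm 1 was nearly always ahead in simulations, and the choice between the two was presented as a tradeoff between speed and storage.

Later work modified the update to speed it up [1], [7]. General results on block coordinate methods give $O(1/n)$ rates, including for the algorithm of [8], but their constants depend on Lipschitz parameters and level sets, and hence on the channel [2]. Rates free of such parameters are known for other methods on related log-determinant problems [9], [10]. We know of no matching upper and lower bounds for the algorithms of [3].

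In this correspondence we prove such bounds. They show that the extra memory costs a factor $K$ in worst-case complexity, and a factor of order $K^2$ on particular channels. The cause is that, when the users' channels are nearly parallel, Algorithm 2 compares each user with the average of all users, whereas Algorithm 1 compares it only with its predecessor in the list.

The closest earlier work concerns unconstrained quadratics. Sun and Ye [5] proved that cyclic coordinate descent in $K$ variables can be of order $K^2$ times slower than randomized descent, in every order, using a matrix with equal off-diagonal entries. Equally spaced directions in the plane are a known slow case for cyclic projections [4], [5, Sec. 4.2]. Our two channel families are modeled on these examples. Those results do not apply directly here. The iteration is nonlinear and constrained, it runs $K$ coupled sweeps and reports their average, and its starting point is prescribed. The matching upper bound must also hold without a condition number.

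Section II gives the model and Section III the algorithms. Upper bounds are proved in Section IV. The slow channels are constructed in Section V and used in Section VI to settle the worst case. Section VII concludes, and three lemmas are proved in the appendices.

## II. System Model

There are $K\ge2$ users with channels $H_i\in\mathbb C^{N\times M}$, unit noise, and total power $P$. For a tuple $Q=(Q_1,\dots,Q_K)$ of positive semidefinite matrices, let

$$Z(Q)=I+\sum_{i=1}^K H_i^\dagger Q_iH_i,\qquad f(Q)=\log|Z(Q)|.$$

The tuple is *feasible* if $\sum_i\operatorname{Tr}Q_i\le P$. By [6], the sum capacity $C$ is the maximum of $f$ over feasible tuples. We fix a maximizer $Q^*$ and put $Z^*=Z(Q^*)$.

*Notation:* Logarithms are natural and user indices are read modulo $K$. Constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute. For power vectors and arrays of them, $O(\cdot)$ bounds every entry.

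## III. Sum Power Iterative Water-Filling

Given interference matrices $F_1,\dots,F_K$, the *water-filling step* returns the feasible $S$ that maximizes

$$\sum_{i=1}^K\log|F_i+H_i^\dagger S_iH_i|. \tag{1}$$

Iteration $n$ of each algorithm in [3] is as follows.

1) *Original algorithm:* Use $F_i=I+\sum_{j\ne i}H_j^\dagger Q_j^{(n-1)}H_j$ and set $Q^{(n)}=S$.

2) *Algorithm 1:* Use $F_i=I+\sum_{j=1}^{K-1}H_{i-j}^\dagger Q_{i-j}^{(n-j)}H_{i-j}$ and set $Q^{(n)}=S$. The output is $\bar Q^{(n)}=\frac1K\sum_{j=0}^{K-1}Q^{(n-j)}$.

3) *Algorithm 2:* Compute $S$ as in the original algorithm and set $Q^{(n)}=\frac1KS+\frac{K-1}KQ^{(n-1)}$.

We put $Q^{(n)}=Q^{(0)}$ for $n<0$. Unless stated otherwise, we use the standard initialization $Q_i^{(0)}=\frac P{KN}I$.

Let $\Delta_0(n),\Delta_1(n),\Delta_2(n)$ be $C$ minus the sum rate of the output of the original algorithm, Algorithm 1, and Algorithm 2. Their common initial value is $\Delta(0)$. Let $T_a(\varepsilon)$ be the first $n$ with $\Delta_a(n)\le\varepsilon$.

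We view Algorithm 1 through the $K$ terms of the expanded objective of [3]. Let $X^{n,i}$ be the tuple in which user $i-j$ has covariance $Q_{i-j}^{(n-j)}$ for $0\le j<K$. It differs from $X^{n-1,i-1}$ only in user $i$. Each sequence $(X^{n,k+n})_{n\ge0}$ therefore updates the users one at a time in cyclic order, and we call it a *thread*. A thread need not be feasible, but $\frac1K\sum_iX^{n,i}=\bar Q^{(n)}$. By concavity,

$$g_n\triangleq C-\frac1K\sum_{i=1}^Kf(X^{n,i})\ \ge\ \Delta_1(n)\ \ge\ 0. \tag{2}$$

The sequence $g_n$ is nonincreasing, because $Q^{(n-K)}$ is a candidate in (1).

## IV. Upper Bounds

Arbitrary gains allow $Z$ to change by an arbitrarily large factor during one sweep. The following inequality, proved in Appendix I, needs no bound on that change. For positive definite $M\times M$ matrices, let

$$D(X,Y)=\operatorname{Tr}(Y^{-1}X)-M-\log|Y^{-1}X|\ \ge 0 .$$

*Lemma 1:* Let $A_j,A_j',A_j^*\succeq0$ for $1\le j\le K$. Put

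$$Z_j=I+\sum_{l\le j}A_l+\sum_{l>j}A_l',\qquad Z^*=I+\sum_lA_l^*,\qquad \mathcal D=\sum_{j=1}^KD(Z_{j-1},Z_j).$$

For each $0<t\le1$ there is a $\kappa\ge3t/8$, depending only on $t$, such that

$$\kappa\log\frac{|Z^*|}{|Z_K|}\le t\sum_{j=1}^K\operatorname{Tr}\big(Z_j^{-1}(A_j^*-A_j)\big)+3K\mathcal D+\tfrac54t^2M. \tag{3}$$

*Theorem 1:* Let $\Lambda=\log\log(16+KN/M)$. For every channel, every $P$, and every $\varepsilon>0$,

$$T_1(\varepsilon)=O\big(K^2(M/\varepsilon+\Lambda)\big),\qquad T_2(\varepsilon)=O\big(K(M/\varepsilon+\Lambda)\big).$$

*Proof:* We begin with Algorithm 1. For each $k$, apply Lemma 1 to $Z_j^k=Z(X^{n+j,k+j})$, listing the users in the order $k+1,\dots,k+K$. First-order optimality of (1) at iteration $n+j$ says that, for every feasible $Q$,

$$\sum_{k=1}^K\operatorname{Tr}\Big((Z_j^k)^{-1}H_{k+j}^\dagger\big(Q_{k+j}-Q_{k+j}^{(n+j)}\big)H_{k+j}\Big)\le0 .$$

Taking $Q=Q^*$ shows that the first term on the right of (3) has a nonpositive sum over $k$. Taking $Q=Q^{(n+j-K)}$ gives

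$$\sum_kD(Z_{j-1}^k,Z_j^k)\le\sum_k\log\frac{|Z_j^k|}{|Z_{j-1}^k|}=K(g_{n+j-1}-g_{n+j}).$$

Averaging (3) over $k$ therefore yields

$$\tfrac38\,t\,g_{n+K}\le3K(g_n-g_{n+K})+\tfrac54t^2M .$$

Put $u=g_{n+K}/M$. If $u>0$, choose $t=\frac3{20}\min(u,1)$. In all cases we obtain

$$\frac{g_n-g_{n+K}}M\ge\frac{\min(u,u^2)}{107K}. \tag{4}$$

Next consider Algorithm 2. For any positive semidefinite tuple $Q$, write $Z=Z(Q)$ and $u=(C-f(Q))/M$. Let $A_i=Z^{-1/2}H_i^\dagger Q_iH_iZ^{-1/2}$, define $A_i^*$ likewise from $Q^*_i$, and put $A_0=A_0^*=Z^{-1}$. Then $\sum_{i=0}^KA_i=I$ and $\log|\sum_{i=0}^KA_i^*|=Mu$. For $0\le t<1$,

$$\begin{aligned}\sum_{i=1}^K\log|I+t(A_i^*-A_i)|&\ge\sum_{i=0}^K\big(\log|I-tA_i|+\log|I+tA_i^*|\big)\\&\ge M\log(1-t)+\log\Big|I+t\sum_{i=0}^KA_i^*\Big|\\&\ge M\log\big((1-t)(1+te^u)\big).\end{aligned} \tag{5}$$

The first line uses $(I-tA_i)^{-1}\succeq I$. The second uses $\log(1-ta)\ge a\log(1-t)$ for $0\le a\le1$, and subadditivity of $\log|I+\cdot|$. The third uses convexity of $v\mapsto\log(1+te^v)$.

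Now take $Q=Q^{(n)}$ and $t=(1-e^{-u})/2$, so that the last line equals $2M\log\cosh(u/2)$. The left side of (5) is the gain in (1) from replacing $Q$ by the feasible tuple $Q+t(Q^*-Q)$. The maximizer $S$ gains at least as much. Since $Q^{(n+1)}$ is the average of the $K$ tuples obtained by replacing one $Q_i$ by $S_i$, concavity gives

$$\frac{\Delta_2(n)-\Delta_2(n+1)}M\ge\frac2K\log\cosh\frac u2\ge\frac{\min(u,u^2)}{5K}. \tag{6}$$

Both (4) and (6) give a nonincreasing sequence with $u_m-u_{m+1}\ge\lambda\min(u_{m+1},u_{m+1}^2)$, where $\lambda=1/(107K)$. One step is $K$ iterations for Algorithm 1 and one iteration for Algorithm 2. If $u_{m+1}\ge1$, then $u_{m+1}\le u_m/(1+\lambda)$. If $0<u_{m+1}\le1$, then $1/u_{m+1}-1/u_m\ge\lambda/2$. Thus $u_m\le\varepsilon/M$ after $O(K(1+\log^+u_0+M/\varepsilon))$ steps.

Finally, $Z=Z(Q^{(0)})$ satisfies $H_iZ^{-1}H_i^\dagger\preceq\frac{KN}PI$, so $\operatorname{Tr}(Z^{-1}Z^*)\le M+KN$. The arithmetic–geometric mean inequality gives $u_0\le\log(1+KN/M)$. □

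## V. Channels on Which Memory Is Harmful

In this section $N=P=1$ and $K\ge3$. Covariances are scalar powers, written $q_i$ or $x_i$, and $h_i=H_i^\dagger$. Define the *level* of user $i$ at a power vector $x$ by

$$\ell_i(x)=\big(h_i^\dagger Z(x)^{-1}h_i\big)^{-1}.$$

By the matrix inversion lemma, $\ell_i(x)-x_i$ is the reciprocal of the effective gain of user $i$ and does not depend on $x_i$. With water level $\mu$, the step (1) therefore replaces $x_i$ by

$$[x_i+\mu-\ell_i(x)]^+. \tag{7}$$

We call an iteration *unclipped* if all $K$ brackets are positive.

An unclipped iteration of Algorithm 2 changes $q_i$ by $(\bar\ell-\ell_i)/K$, where $\bar\ell$ is the mean level. In Algorithm 1, if iteration $n-1$ was unclipped, then $\ell_{i-1}(x^{n-1,i-1})=\mu_{n-1}$. An unclipped iteration $n$ then gives

$$q_i^{(n)}-q_i^{(n-K)}=\mu_n-\mu_{n-1}-(\ell_i-\ell_{i-1})(x^{n-1,i-1}). \tag{8}$$

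Only neighboring levels are compared in (8). We exploit this with an imbalance that varies slowly along the list of users.

Given unit vectors $v_i\in\mathbb C^{M-1}$, a probability vector $p$, and a small $\rho>0$, set

$$h_i=\sqrt{\gamma_i}\begin{pmatrix}1\\ \sqrt\rho\,v_i\end{pmatrix},\qquad\gamma_i=1+2\rho\operatorname{Re}v_i^\dagger y^*,\qquad y^*=\sum_jp_jv_j. \tag{9}$$

Let $B_{ij}=\operatorname{Re}v_i^\dagger v_j$, $\theta=2\pi/K$, and $\omega=e^{\theta\sqrt{-1}}$. We use two families.

1) *Ring channel:* $M=2$, $v_i=\omega^i$, and $p_i=\frac1K(1+\frac14\cos i\theta)$. Then $\gamma_i=1+\frac\rho4\cos i\theta$ and $B_{ij}=\cos(i-j)\theta$. Put $\eta=1/K$.

2) *Simplex channel:* $M=K+1$, the $v_i$ are orthonormal, and $p_i=\frac1K+\frac1{4K}(\mathbf 1_{\{i=i_0\}}-\frac1K)$ for some user $i_0$. Then $B=I$. Put $\eta=1$.

In both families $B$ is circulant and $\|v_i-v_{i-1}\|=O(\eta)$. The initial offset $\xi_i=1/K-p_i$ satisfies $|\xi_i|\le1/(4K)$.

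*Lemma 2:* In both families, for $\rho$ below an absolute constant, the following hold.

a) For every $x\ge0$, $\ 1/\ell_i(x)=1/(1+\sum_jx_j)+O(\rho)$.

b) If $x\ge0$ and $\sum_jx_j=1+O(\rho)$, then
$$\ell_i(x)=b(x)+4\rho\,(B(x-p))_i+r_i,$$
where $b(x)$ does not depend on $i$, $r_i=O(\rho^2)$, and $r_i-r_{i-1}=O(\rho^2\eta)$. Moreover, $\ell_i-\ell_{i-1}=O(\rho\eta)$.

c) If $x\ge0$ and $\sum_jx_j=1$, then $C-f(x)=\frac\rho2\|\sum_j(x_j-p_j)v_j\|^2+O(\rho^2)$.

The next lemma shows that the linear terms govern the true iterations over a long horizon. Let $J$ be the cyclic shift, $(Jx)_i=x_{i-1}$.

*Lemma 3:* There is an absolute $c_0>0$ such that the following hold in both families.

a) Let $\alpha=1$ for the original algorithm and $\alpha=1/K$ for Algorithm 2. If $\delta=\rho+n\alpha\rho^2\le c_0/K$, then
$$q^{(n)}=p+(I-4\alpha\rho B)^n\xi+O(\delta).$$

b) Start Algorithm 1 from the result of $w\ge0$ iterations of the original algorithm. If $\delta=(w+1)\rho+n\eta\rho^2/K\le c_0/K$, then
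$$\bar q^{(n)}=p+\big(I-4\rho(I-J)B\big)^{\lfloor n/K\rfloor}\xi+O(\delta).$$

Lemmas 2 and 3 are proved in Appendices II and III. The parameter $w$ covers the hybrid start recommended in [3, Sec. IX].

*Theorem 2:* There is an absolute $c>0$ such that, on the ring channel with $K\ge3$ and $0<\rho\le c/K$,

$$\begin{aligned}\Delta_0(n)&=\tfrac\rho{128}\big(e^{-4\rho Kn}+O(K\rho)\big),&&n\le1/\rho,\\ \Delta_2(n)&=\tfrac\rho{128}\big(e^{-4\rho n}+O(K\rho)\big),&&n\le K/\rho,\\ \Delta_1(n)&=\tfrac\rho{128}\big(e^{-4\rho(1-\cos\theta)n}+O(K\rho)\big),&&n\le K^2/\rho.\end{aligned} \tag{10}$$

For $\varepsilon=\rho/256$, and also for $\varepsilon=\Delta(0)/2$,

$$T_1(\varepsilon)=\Theta(K^2/\rho),\qquad\frac{T_1(\varepsilon)}{T_2(\varepsilon)}=\frac{1+O(K\rho)}{1-\cos(2\pi/K)}. \tag{11}$$

In particular, $\rho=c/K$ gives $T_0=O(1)$, $T_2=\Theta(K)$, and $T_1=\Theta(K^3)$.

If Algorithm 1 is preceded by $w$ iterations of the original algorithm and $\rho\le c/((w+1)K)$, the last line of (10) holds with $O((w+1)K\rho)$ in place of $O(K\rho)$.

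*Proof:* In the stated ranges, Lemma 3 applies with $\delta\le2\rho$ in part a) and $\delta\le2(w+1)\rho$ in part b). We have $\xi_i=-\frac1{4K}\operatorname{Re}\omega^i$. The vector $(\omega^i)_i$ is an eigenvector of $B$ with eigenvalue $K/2$, and of $J$ with eigenvalue $\omega^{-1}$. Each output therefore has entries

$$p_i-\tfrac1{4K}\operatorname{Re}(\chi\omega^i)+O(\delta).$$

Here $\chi=(1-2\alpha\rho K)^n$ in part a). In part b),

$$\chi=\zeta^{\lfloor n/K\rfloor},\qquad\zeta=1-2\rho K(1-\omega^{-1}). \tag{12}$$

Since $\sum_i\operatorname{Re}(\chi\omega^i)\omega^i=K\bar\chi/2$, Lemma 2c) gives the error $\frac\rho{128}(|\chi|^2+O(K\delta))$. Now

$$|\zeta|^2=1-4\rho K(1-2\rho K)(1-\cos\theta),$$

so $\log|\zeta|^2=-4\rho K(1-\cos\theta)(1+O(K\rho))$. Similarly, $\log(1-2\alpha\rho K)^2=-4\alpha\rho K(1+O(K\rho))$.

A relative change of $O(K\rho)$ in $s\ge0$ changes $e^{-s}$ by $O(K\rho)$, uniformly in $s$. Removing the floor in (12) also costs $O(K\rho)$. This proves (10) and its hybrid version.

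Finally, $8/K^2\le1-\cos\theta\le2\pi^2/K^2$, so each exponential in (10) falls below $1/4$ within its range. For $c$ small enough, solving for the time at which it equals $\frac12+O(K\rho)$ gives the remaining claims. □

The ratio in (11) is about $K^2/(2\pi^2)$ for large $K$. The ring construction lists the users by angle, so one might hope to remove the slowdown by reordering them. This is not possible in general.

*Theorem 3:* For every $K\ge3$ and all sufficiently small $\rho$, depending on $K$, the simplex channel with $\varepsilon=\Delta(0)/K^2$ satisfies

$$T_1(\varepsilon)\ge\frac{K^2}{4\pi^2}\,T_2(\varepsilon)$$

under every ordering of the users.

*Proof:* Reordering gives another simplex channel and does not affect Algorithm 2. There are finitely many orderings, so it suffices to treat an arbitrary $i_0$.

The Fourier coefficient of $\xi$ at frequency zero vanishes, and the other $K-1$ coefficients have equal modulus. Put $s=8\rho n/K$. As $\rho\to0$ with $K$ fixed, Lemmas 2c) and 3 give, uniformly for bounded $s$,

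$$\frac{\Delta_2(n)}{\Delta(0)}=e^{-s}+o(1),\qquad\frac{\Delta_1(n)}{\Delta(0)}=\frac1{K-1}\sum_{l=1}^{K-1}e^{-s(1-\cos l\theta)}+o(1). \tag{13}$$

Algorithm 2 reaches the target at $s=2\log K+o(1)$. For Algorithm 1, the terms $l=1$ and $l=K-1$ together exceed $3/(2K^2)$ whenever $s\le\log(4K/3)/(1-\cos\theta)$. For small $\rho$, it follows that

$$\frac{T_1}{T_2}\ge\frac1{2(1-\cos\theta)}\ge\frac{K^2}{4\pi^2}. \qquad\square$$

Equation (13) also shows how Algorithm 1 can look better in a short run. It removes frequency $l$ at $1-\cos l\theta$ times the rate of Algorithm 2, and these factors average to $K/(K-1)>1$. On the time scale of (13), Algorithm 1 thus leads at first and falls behind once the low frequencies dominate. We make no claim here about randomly drawn channels.

## VI. Worst-Case Complexity

Let $T_a^*(K,M,\varepsilon)$ be the supremum of $T_a(\varepsilon)$ over all $N\le M$, all powers, and all channels with $K$ users and $M$ transmit antennas.

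*Theorem 4:* There is an absolute $c_1>0$ such that, for $K\ge3$, $M\ge2$, and $0<\varepsilon\le c_1M/K$,

$$T_1^*(K,M,\varepsilon)=\Theta\Big(\frac{K^2M}\varepsilon\Big),\qquad T_2^*(K,M,\varepsilon)=\Theta\Big(\frac{KM}\varepsilon\Big).$$

*Proof:* Here $\Lambda=O(K)=O(M/\varepsilon)$, so Theorem 1 gives both upper bounds.

For the lower bounds we use parallel copies. Given a channel with $N=P=1$, consider $I_k\otimes H_i$ with $N=P=k$. By induction, every effective channel has $k$ equal gains, and the iterates are $q_i^{(n)}I_k$, where $q^{(n)}$ are the iterates for one copy. The achieved rate is multiplied by $k$ and the capacity by at least $k$. Hence the error is multiplied by at least $k$.

For Algorithm 1, take $k=\lfloor M/2\rfloor$ copies of the ring channel, adding a zero column if $M$ is odd. Set $\rho=256\varepsilon/k$, which is at most $c/K$ if $c_1$ is small. Then (11) gives $T_1(\varepsilon)=\Omega(K^2M/\varepsilon)$.

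For Algorithm 2, consider the scalar channel with $|H_1|^2=1+\rho$ and $|H_i|^2=1$ for $i>1$, where $\rho\le1$. Its levels are $\ell_i=(2+\rho q_1)/|H_i|^2$. The water level in (7) is at most $\ell_2$, since otherwise the powers would sum to more than one. Thus $q_1$ grows by at most $(\ell_2-\ell_1)/K\le2\rho/K$ per iteration. For $n\le K/(6\rho)$ we have $q_1\le2/3$, and

$$\Delta_2(n)=\log\frac{2+\rho}{2+\rho q_1}\ge\frac\rho9 .$$

Taking $M$ copies with $\rho=10\varepsilon/M$ gives $T_2(\varepsilon)\ge KM/(60\varepsilon)$. □

## VII. Conclusion

In the range of Theorem 4, the convergence theorems of [3] can be strengthened to $O(K^2M/\varepsilon)$ and $O(KM/\varepsilon)$ iterations, uniformly over channels, and no further. The algorithm with more memory has the worse guarantee. It can also be slower by a factor of order $K^2$ on a single channel, and neither a fixed number of warm-start iterations nor a reordering of the users rules this out.

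These lower bounds concern the two algorithms, not the sum capacity problem itself. Two questions about Algorithm 1 remain open: its worst case when $\varepsilon$ is much larger than $M/K$, and its exact dependence on $M$ when $N$ is much smaller than $M$.

## Appendix I
## Proof of Lemma 1

Put $W_j=Z_j^{-1}$, $U_j=I+\sum_{l\le j}A_l$, and $U_j^*=I+\sum_{l\le j}A_l^*$. Then $U_j\preceq Z_j$ and $U_j^*\preceq Z^*$, with equality at $j=K$. We follow the concave functions

$$\phi_j(W)=\log|I+tU_j^*W|-t\operatorname{Tr}(U_jW)$$

along the sweep. By concavity of $\log|\cdot|$ and $(Z_j+tU_{j-1}^*)^{-1}\preceq W_j$,

$$\phi_j(W_j)-\phi_{j-1}(W_j)\le t\operatorname{Tr}\big(W_j(A_j^*-A_j)\big). \tag{14}$$

To control the change of argument, define

$$\Gamma(Z)=t\big(tI+(Z^*)^{-1/2}Z(Z^*)^{-1/2}\big)^{-1},\qquad s_j=\|\Gamma(Z_j)\|_F .$$

We first show that $\|\Gamma(X)-\Gamma(Y)\|_F^2\le D(X,Y)$. Since $D$ is invariant under congruence, we may take $Z^*=I$ for this purpose. Expand both sides in eigenbases of $X$ and $Y$, as in the usual proof of Klein's inequality. Each becomes a sum over pairs of eigenvalues $(x,y)$, weighted by the squared moduli of the inner products of the eigenvectors. The claim thus reduces to

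$$\Big(\frac t{t+x}-\frac t{t+y}\Big)^2\le\big(\sqrt{x/y}-1\big)^2\le\frac xy-1-\log\frac xy .$$

The first inequality follows from $(t+x)(t+y)\ge t(\sqrt x+\sqrt y)^2$, and the second from $\log r\le2(\sqrt r-1)$. The triangle and Cauchy–Schwarz inequalities now give $s_j\le s_K+\sqrt{K\mathcal D}$, so

$$s_j^2\le2s_K^2+2K\mathcal D. \tag{15}$$

Fix $j$ and put

$$R=Z_{j-1}^{1/2}W_jZ_{j-1}^{1/2},\qquad Y=W_{j-1}^{1/2}U_{j-1}^*W_{j-1}^{1/2},$$
$$G=tY(I+tY)^{-1}-tW_{j-1}^{1/2}U_{j-1}W_{j-1}^{1/2}.$$

Concavity gives $\phi_{j-1}(W_j)-\phi_{j-1}(W_{j-1})\le\operatorname{Tr}(G(R-I))$.

Both terms of $G$ lie between $0$ and $I$, so $-I\preceq G\preceq I$. The first has Frobenius norm at most $s_{j-1}$, by $U_{j-1}^*\preceq Z^*$ and monotonicity of eigenvalues. The second is at most $tI$. Their trace inner product is nonnegative, so $\|G\|_F^2\le s_{j-1}^2+t^2M$.

Let $L=2K+1$ and note that $D(Z_{j-1},Z_j)=\operatorname{Tr}R-M-\log|R|$. As a function of $R\succ0$, the left side below is largest at $R=(I-G/L)^{-1}$. Hence

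$$\operatorname{Tr}(G(R-I))-L\,D(Z_{j-1},Z_j)\le-\operatorname{Tr}G-L\log|I-G/L|\le\frac{\|G\|_F^2}{2(L-1)},$$

where the last step uses the power series of the logarithm. Add (14), sum over $j$, and use (15). Since $\phi_0(W_0)\le0$ and $L+K/2\le3K$,

$$\phi_K(W_K)-\tfrac12s_K^2\le t\sum_j\operatorname{Tr}\big(W_j(A_j^*-A_j)\big)+3K\mathcal D+\tfrac14t^2M. \tag{16}$$

Let $y_1,\dots,y_M$ be the eigenvalues of $W_KZ^*$. Put $\tau(v)=e^v/(1+e^v)$ and $h(v)=\log(1+e^v)-\frac12\tau(v)^2$. The left side of (16) equals

$$\sum_mh(\log t+\log y_m)-tM .$$

The derivative $h'=\tau-\tau^2+\tau^3$ is increasing, so $h$ is convex. At $v=\log t$ we have $\tau=t/(1+t)$, and therefore

$$h(\log t)\ge\tau\ge t-t^2,\qquad\kappa\triangleq h'(\log t)\ge\tfrac34\tau\ge\tfrac38t .$$

The tangent at $\log t$ bounds the left side of (16) below by $\kappa\sum_m\log y_m-t^2M$. This proves (3). □

## Appendix II
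## Proof of Lemma 2

Put $a=\sum_j\gamma_jx_j$, $z=\sum_j\gamma_jx_jv_j$, and $y=\sum_jx_jv_j$. The upper left entry of $Z(x)$ is $1+a$, with Schur complement

$$V=I+\rho\Big(\sum_j\gamma_jx_jv_jv_j^\dagger-\frac{zz^\dagger}{1+a}\Big).$$

By Cauchy–Schwarz, $V\succeq I$. Also $\operatorname{Tr}(V-I)\le\rho a$. Block inversion gives

$$\frac1{\ell_i(x)}=\gamma_i\Big(\frac1{1+a}+\rho\,\psi(v_i)\Big),\qquad\psi(v)=\Big(v-\frac z{1+a}\Big)^\dagger V^{-1}\Big(v-\frac z{1+a}\Big).$$

Since $0\le\psi(v_i)\le4$ and $\gamma_j=1+O(\rho)$, part a) follows.

Under the hypothesis of b), we have $a=1+O(\rho)$, $\|z-y\|=O(\rho)$, and $\|V^{-1}-I\|=O(\rho)$. Thus $\psi(v)-\|v-y/2\|^2$ and its gradient are $O(\rho)$ on the unit ball. The level $\ell_i$ is the value at $v=v_i$ of

$$\frac{1+a}{(1+2\rho\operatorname{Re}v^\dagger y^*)(1+\rho(1+a)\psi(v))}=1+a-4\rho\operatorname{Re}v^\dagger y^*-4\rho\|v-y/2\|^2+r(v),$$

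where $r$ and the norm of its gradient are $O(\rho^2)$ on the unit ball. For unit $v$, the right side is

$$b(x)+4\rho\operatorname{Re}v^\dagger(y-y^*)+r(v).$$

Part b) follows from $\operatorname{Re}v_i^\dagger(y-y^*)=(B(x-p))_i$, $\|y-y^*\|=O(1)$, and $\|v_i-v_{i-1}\|=O(\eta)$.

If $\sum_jx_j=1$, then $a=1+2\rho\operatorname{Re}y^\dagger y^*$, and

$$f(x)=\log(1+a)+\log|V|=\log2+\rho+\tfrac\rho2\|y^*\|^2-\tfrac\rho2\|y-y^*\|^2+O(\rho^2).$$

The maximum of $f$ uses full power, and $x=p$ gives $y=y^*$. This proves c). □

## Appendix III
## Proof of Lemma 3

In both parts we show by induction that the iterations are unclipped. Assuming this for the earlier iterations, we compute the next one without the positive part in (7), choosing $\mu$ so that the powers sum to one. If the result is positive, it is the true water-filling solution. We take $c_0\le1/2$. Operator norms below are induced by the maximum norm.

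*Part a):* The entries of $B(q-p)$ sum to zero because $B$ is circulant. By Lemma 2b), the candidate water-filling output at $q$ is

$$q-4\rho B(q-p)+O(\rho^2)=q+O(\rho).$$

An unclipped iteration therefore multiplies $q-p$ by $I-4\alpha\rho B$ and adds $O(\alpha\rho^2)$.

All powers of this matrix have norm at most $3$. This is immediate for the simplex channel. For the ring, $B=\frac K2\Pi$ with $\Pi$ a projection of norm at most $2$, and the $n$th power is $I+((1-2\alpha\rho K)^n-1)\Pi$. Summing the errors gives the stated formula.

The vector $(I-4\alpha\rho B)^n\xi$ is $\xi$ times a number in $[0,1]$. The next candidate thus has entries at least $1/(2K)-O(\delta)$, which is positive for small $c_0$. This closes the induction.

*Part b):* As in part a), each preliminary iteration moves the powers by $O(\rho)$. Hence $q^{(0)}=p+\xi+O(w\rho)$. Put $d^n=q^{(n)}-q^{(n-K)}$. Lemma 2b) gives $d^1=O(\rho)$.

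Let $n\ge2$. We first bound the total power in each thread. The levels $\ell_i(x^{n-1,i})$ all equal $\mu_{n-1}$. By Lemma 2a), the $K$ numbers $1/(1+\sum_jx_j^{n-1,i})$ agree to within $O(\rho)$. The total powers average to one, so each is $1+O(\rho)$. The constant in this estimate does not grow with $n$.

Lemma 2b) can therefore be applied in (8). Since $\sum_id_i^n=0$, the difference $\mu_n-\mu_{n-1}$ is the mean of the $K$ level differences in (8). Consequently,

$$d^n=O(\rho\eta),\qquad n\ge2. \tag{17}$$

Let $\beta_j=B_{i,i-j}-B_{i-1,i-j}$, which does not depend on $i$. In both families $\sum_{j=1}^K|\beta_j|\le2\pi$. The $i$th level difference is

$$4\rho\sum_{j=1}^K\beta_j\,(q^{(n-j)}-p)_{i-j}+O(\rho^2\eta).$$

Its main term sums to zero over $i$. Thus $\mu_n-\mu_{n-1}=O(\rho^2\eta)$, and

$$d_i^n=-4\rho\sum_{j=1}^K\beta_j\,(q^{(n-j)}-p)_{i-j}+O(\rho^2\eta). \tag{18}$$

Collect sweep $m\ge0$ in the array $E^m(s,i)=q_i^{(mK+s)}-p_i$ for $1\le s\le K$, and extend it periodically in $s$. Let

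$$(\sigma E)(s,i)=E(s-1,i-1),\qquad\mathcal T=\sum_{j=1}^K\beta_j\sigma^j .$$

For $n=mK+s$ with $m\ge1$, replace each iterate of sweep $m$ on the right of (18) by the iterate $K$ steps before it. By (17), this costs $O(\rho^2\eta)$ in total. We obtain

$$E^m=(I-4\rho\mathcal T)E^{m-1}+O(\rho^2\eta),\qquad E^0(s,\cdot)=\xi+O((w+1)\rho). \tag{19}$$

Row $s$ of (19) requires only that the iterations before $mK+s$ be unclipped.

Next we show that all powers of $I-4\rho\mathcal T$ have norm at most $5$. For the simplex channel the operator is $(1-4\rho)I+4\rho\sigma$, which has norm one. For the ring, $\beta_j=\operatorname{Re}((1-\omega^{-1})\omega^j)$, so

$$\mathcal T=\tfrac K2\big((1-\omega^{-1})\Pi_++(1-\omega)\Pi_-\big),\qquad\Pi_\pm=\frac1K\sum_{j=1}^K\omega^{\pm j}\sigma^j .$$

Since $\sigma^K=I$ and $K\ge3$, the operators $\Pi_\pm$ are commuting projections of norm at most one, and $\Pi_+\Pi_-=0$. With $\zeta$ as in (12),

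$$(I-4\rho\mathcal T)^m=I+(\zeta^m-1)\Pi_++(\bar\zeta^m-1)\Pi_- .$$

The bound follows because $2\rho K\le1$ implies $|\zeta|\le1$.

On arrays that do not depend on $s$, the operator $\mathcal T$ acts as $(I-J)B$. Summing the errors in (19) therefore gives

$$q^{(mK+s)}=p+\xi^m+O\big((w+1)\rho+m\rho^2\eta\big),\qquad\xi^m\triangleq\big(I-4\rho(I-J)B\big)^m\xi. \tag{20}$$

For the ring, $\xi_i^m=-\frac1{4K}\operatorname{Re}(\zeta^m\omega^i)$. For the simplex, $\xi^m$ is a convex combination of shifts of $\xi$. In both cases $|\xi_i^m|\le1/(4K)$. The candidate in (20) thus has entries at least $1/(2K)-O(\delta)>0$, which closes the induction.

Finally, $\xi^{m+1}-\xi^m=O(\rho)$. Each iterate averaged in $\bar q^{(n)}$ belongs to sweep $\lfloor n/K\rfloor$ or to the preceding sweep, or else equals $q^{(0)}$ when $n<K$. Averaging (20) proves part b). □
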